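\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{{\sc Remark}}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}

\title{Perturbation analysis at criticality for Markovian binary trees and multitype branching processes\\ in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-12mm}
\begin{abstract}
We study the sensitivity of the extinction probability of a branching process with finitely many types, such as a Markovian Binary Tree (MBT), in a random environment.
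The offspring laws are assumed to satisfy uniform positivity and third moment bounds.
For stationary environments we prove a Lipschitz bound in the mean whose constant does not depend on the distance to criticality.
For an i.i.d.\ environment with Lyapunov exponent $\gamma>0$, at Wasserstein distance $\delta$ from a given critical one, we prove that the vector of survival probabilities is $\gamma(K+O(\sqrt{\delta}))$ with $K>0$.
This extends Haldane's formula to environmental noise of fixed size.
When the critical environment has positive asymptotic variance, the same $K$ determines the finite-time survival probability throughout the critical window.
A single-type example shows that the order $\sqrt{\delta}$ is optimal, and that the survival probability need not be continuously differentiable up to criticality.

\vspace{2mm} \noindent \textbf{Keywords.} perturbation analysis, Markovian binary tree, random environment, extinction probability, Haldane's formula
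\end{abstract}

\section{Introduction}\label{sec:intro}
We begin with notation.
Inequalities between vectors or matrices are entrywise, $\|\cdot\|$ is the infinity-norm, $\rho(\cdot)$ is the spectral radius, and $e=(1,\dots,1)^{\top}$.
We write $t_+=\max\{t,0\}$, $\mu(\varphi)=\int\varphi\,d\mu$, and $|z|=z_1+\dots+z_n$ for $z\in\mathbb{N}_0^n$.
The Lipschitz constant of $\varphi$ is $\Lip(\varphi)$, and $\cN$ is a standard normal variable.

The extinction probability $x^{\ast}$ of a Markovian Binary Tree (MBT) is the least nonnegative vector satisfying
\begin{equation}\label{qve}
x=a+B(x\otimes x),\qquad\text{where } a,B\ge0,\quad e=a+B(e\otimes e),
\end{equation}
see \cite{bkt}. Its mean matrix is $R=B(I\otimes e+e\otimes I)$.
Guo, Cai, Qian and Xu \cite{gcqx} bounded the effect on $x^{\ast}$ of a perturbation of $B$.
Their experiments indicate that $x^{\ast}$ stays well conditioned as $\rho(R)\downarrow1$, although the Jacobian of \eqref{qve} becomes singular.
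We ask what is left of this when the coefficients fluctuate, as they do for populations exposed to good and bad seasons or to catastrophes \cite{hln}.
If each generation has its own random coefficients, \eqref{qve} turns into the infinite system
\begin{equation}\label{rqve}
x_{k-1}=a_k+B_k(x_k\otimes x_k),\qquad k=1,2,\dots
\end{equation}

We allow general offspring laws, so that continuous-time MBTs observed at integer times are covered as well.
An {\em offspring law} $p=(p_1,\dots,p_n)$ consists of probability distributions on $\mathbb{N}_0^n$, where $p_i(z)$ is the probability that a parent of type $i$ is replaced by $z_j$ children of type $j$, $j=1,\dots,n$.
Fix $\alpha\in(0,1)$. Throughout the paper, offspring laws belong to the class $\cP$ defined by the following conditions, for all $i,j$:
\begin{enumerate}
\item[P1.] $p_i(z_j\ge1)\ge\alpha$;
\item[P2.] $p_i(|z|\ge2)\ge\alpha$;
\item[P3.] $\sum_z|z|^3p_i(z)\le1/\alpha$.
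\end{enumerate}
This class is compact in the metric $d(p,\tilde p)=\max_i\sum_z|z|^2|p_i(z)-\tilde p_i(z)|$.
For \eqref{qve}, the conditions hold if $\alpha\le1/8$ and the entries of $R$ are at least $2\alpha$, and we have $d\le4\|B-\widetilde B\|$.
Let $R_p$ be the mean matrix of $p$ and put
\[
F_p(y)_i=1-\sum_zp_i(z)\prod_j(1-y_j)^{z_j},\qquad y\in[0,1]^n .
\]
For an MBT, $y=F_p(y)$ is the equation for $y=e-x$ used by Meini and Poloni \cite{mp}.

An {\em environment} is a random sequence $\xi=(\xi_1,\xi_2,\dots)$ in $\cP$.
Generation $Z_k$ is produced from generation $Z_{k-1}$ with the law $\xi_k$.
Write $F_k=F_{\xi_k}$ and $R_k=R_{\xi_k}$.
Given $\xi$, the probabilities of reaching generation $k$ from one individual of each type form the vector $F_1\circ\dots\circ F_k(e)$.
It decreases to $y^{\ast}=e-x^{\ast}$, where the random vector $x^{\ast}$ is the extinction probability.
When the $\xi_k$ are i.i.d.\ with law $\nu$, the survival probability and the Lyapunov exponent are
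\[
s(\nu)=\E\,y^{\ast},\qquad \gamma(\nu)=\lim_{k\to\infty}k^{-1}\E\log\|R_1\cdots R_k\|.
\]
The law $\nu$ is {\em supercritical} if $\gamma(\nu)>0$ and {\em critical} if $\gamma(\nu)=0$.
A critical law has an asymptotic variance $\sigma^2=\lim k^{-1}\E(\log\|R_1\cdots R_k\|)^2$.
Laws are compared by the Wasserstein distance $W(\nu,\tilde\nu)$, the minimum of $\E\,d(\xi_1,\tilde\xi_1)$ over all couplings.

It is classical that survival is possible exactly in the supercritical case \cite{ak,tanny}.
At a critical law with $\sigma>0$, the probability of reaching generation $k$ is asymptotic to a multiple of $k^{-1/2}$.
This is due to Kozlov \cite{kozlov} and Geiger and Kersting \cite{gk} for one type, and to Le Page, Peign\'e and Pham \cite{lpp} and Vatutin and Dyakonova \cite{vd} for several types.
Kharlamov \cite{kharlamov} studies finite-time survival of almost critical single-type processes.
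The response of $s$ to a perturbation of a critical {\em constant} environment is given by Haldane's formula \cite{haldane,hoppe}.
Boenkost and Kersting \cite{bk} extended that formula to single-type processes in i.i.d.\ environments whose noise tends to zero.
Explicit formulas exist for the single-type diffusion limit \cite{bh}.
Regularity of $x^{\ast}$ in the initial state of a uniformly supercritical dynamical environment is considered in \cite{morand}.
Several of these works use moment assumptions where we use uniform bounds.
We know of no earlier expansion of $s$ at a critical multitype law with $\sigma>0$, and of no sharp remainder at such a law even for one type.

Under P1--P3 we obtain three results.
The first is the bound $\E\|x^{\ast}-\tilde x^{\ast}\|\le\alpha^{-7}\E\,d(\xi_1,\tilde\xi_1)$ for jointly stationary environments (Theorem~\ref{th:lip}).
The second is the main one (Theorem~\ref{th:main}). For i.i.d.\ environments, every critical law $\nu$ has a vector $K>0$ such that
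\begin{equation}\label{intro1}
s(\tilde\nu)=\gamma(\tilde\nu)_+\bigl(K+O(\sqrt\delta)\bigr),\qquad \delta=W(\nu,\tilde\nu).
\end{equation}
If $\sigma=0$, then $O(\sqrt\delta)$ improves to $O(\delta)$.
If $\sigma>0$, then the probabilities of reaching generation $k$ are asymptotic to
\[
K\;\E\bigl(\gamma(\tilde\nu)+\sigma\cN/\sqrt k\bigr)_+
\]
as $\delta\to0$ and $k\to\infty$ with $\gamma(\tilde\nu)\sqrt k$ bounded below.
No density or non-lattice condition is needed.
The third result is that $O(\sqrt\delta)$ in \eqref{intro1} cannot be replaced by $o(\sqrt\delta)$, even for an analytic family with one type and two environmental states (Theorem~\ref{th:sharp}).

Section~\ref{sec:bound} contains the perturbation bound and the expansion.
Section~\ref{sec:sharp} treats the example, and Section~\ref{sec:conclusion} concludes.

\section{The perturbation bound and the critical expansion}\label{sec:bound}

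The letters $c,C$ denote positive constants, which may change from line to line and depend only on $n$ and $\alpha$ unless we say otherwise.
Objects that belong to the perturbed environment carry a tilde.

\subsection{Preliminary}

Define
\[
\cC=\{y>0:\ \min_iy_i\ge\alpha^2\|y\|\},\qquad \cD=\{y\in\cC:\ y\le e\}.
\]
Both sets are convex, and they are also convex in the coordinates $\log y_i$.
For $p\in\cP$ write $F=F_p$, $R=R_p$ and $Q(y)=Ry-F(y)$.
Let $Q^0$ be the quadratic part of $Q$ at $0$.
For \eqref{qve}, $Q(y)=Q^0(y)=B(y\otimes y)$.

\begin{lemma}\label{le:basic}
Let $p,\tilde p\in\cP$, $d=d(p,\tilde p)$ and $y\in\cD$. Then
\begin{gather}
\alpha\|y\|e\le F(y)\le Ry\le\alpha^{-1}\|y\|e,\label{b1}\\
\alpha^5\|y\|^2e\le F(y)-F'(y)y\le Q(y)\le Q^0(y)\le(2\alpha)^{-1}\|y\|^2e,\label{b2}\\
\|Q'(y)\|\le C\|y\|,\qquad \|Q^0(y)-Q(y)\|\le C\|y\|^3,\label{b3}\\
\|R-\widetilde R\|\le d,\qquad\|F(y)-\widetilde F(y)\|\le d\|y\|,\qquad\|Q(y)-\widetilde Q(y)\|\le d\|y\|^2.\label{b4}
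\end{gather}
In particular $F(\cD)\subset\cD$ and $R\,\cC\subset\cC$.
\end{lemma}

\begin{proof}
Take a parent of type $i$ and mark its children independently, a child of type $j$ with probability $y_j$.
Let $N$ be the number of marks.
The $i$-th entries of $F(y)$, $Ry$, $F'(y)y$, $Q(y)$ and $Q^0(y)$ are
\[
\Prob(N\ge1),\quad \E N,\quad \Prob(N=1),\quad \E(N-1)_+,\quad \E\tbinom N2 .
\]
P1 and P3 give \eqref{b1}.
P2 gives $\Prob(N\ge2)\ge\alpha(\alpha^2\|y\|)^2$, and \eqref{b2} follows.
For \eqref{b3}, note that $Q'(0)=0$, that the second derivatives of $F$ are bounded by P3, and that $0\le\binom N2-(N-1)_+\le\binom N3$.
Given the offspring vector $z$, we have $\Prob(N\ge1)\le|z|\|y\|$ and $\E(N-1)_+\le|z|^2\|y\|^2$, which gives \eqref{b4}.
\end{proof}

Let $\tau(y,y')=\max_i|\log(y_i/y_i')|$ be Thompson's metric \cite{thompson}.
It is well known that monotone subhomogeneous maps do not increase $\tau$.
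The next lemma says that here $\tau$ decreases by a fixed multiple of the ordinary distance.

\begin{lemma}\label{le:key}
For $y,y'\in\cD$ and $p,\tilde p\in\cP$,
\begin{gather}
\tau(F(y),F(y'))\le\tau(y,y')-\alpha^6\|y-y'\|,\label{key}\\
\|y-y'\|\le\tau(y,y')\max\{\|y\|,\|y'\|\},\qquad \tau(F(y),\widetilde F(y))\le d(p,\tilde p)/\alpha.\label{key2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\tau=\tau(y,y')$ and let $y_\theta\in\cD$ have entries $y_i^{1-\theta}(y_i')^{\theta}$, $0\le\theta\le1$.
Then $|dy_\theta/d\theta|\le\tau y_\theta$ entrywise, so
\[
\|y-y'\|\le\tau\int_0^1\|y_\theta\|\,d\theta .
\]
This gives the first bound in \eqref{key2}. By \eqref{b1} and \eqref{b2},
\[
\Bigl|\frac{d}{d\theta}\log F(y_\theta)_i\Bigr|\le\tau\,\frac{(F'(y_\theta)y_\theta)_i}{F(y_\theta)_i}\le\tau(1-\alpha^6\|y_\theta\|).
\]
Integration gives \eqref{key}. The last bound follows from \eqref{b1} and \eqref{b4}.
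\end{proof}

We shall also use two classical results.
Hilbert's distance between positive vectors is $\max_{i,j}\log(y_iy_j'/(y_jy_i'))$.

\begin{lemma}\label{le:birk}\cite{birkhoff}
There is $\vartheta<1$, depending only on $\alpha$, such that every matrix with entries in $[\alpha,1/\alpha]$ contracts Hilbert's distance by the factor $\vartheta$, both on row vectors and on column vectors.
\end{lemma}

\begin{lemma}\label{le:donsker}\cite[Theorem 18.3]{bill}
Let $(M_k)$ be a martingale with $M_0=0$ whose increments are stationary and ergodic with variance $\sigma^2<\infty$.
Then $k^{-1/2}M_{\lfloor kt\rfloor}$, $t\ge0$, converges in law to $\sigma X_t$, where $X$ is a standard Brownian motion.
\end{lemma}

\subsection{A perturbation bound}

\begin{theorem}\label{th:lip}
Let $(\xi_k,\tilde\xi_k)_{k\ge1}$ be a stationary sequence in $\cP\times\cP$. Then
\[
\E\|x^{\ast}-\tilde x^{\ast}\|\le\alpha^{-7}\,\E\,d(\xi_1,\tilde\xi_1).
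\]
In particular, $\|s(\nu)-s(\tilde\nu)\|\le\alpha^{-7}W(\nu,\tilde\nu)$ for i.i.d.\ environments in $\cP$.
\end{theorem}

\begin{proof}
Put $y^N_k=F_{k+1}\circ\dots\circ F_N(e)$ for $0\le k\le N$. By Lemma~\ref{le:key},
\[
\tau(y^N_{k-1},\tilde y^N_{k-1})\le\tau(y^N_k,\tilde y^N_k)-\alpha^6\|y^N_k-\tilde y^N_k\|+d(\xi_k,\tilde\xi_k)/\alpha .
\]
Since $y^N_N=\tilde y^N_N$, summation gives
\[
\sum_{k=1}^N\|y_k^N-\tilde y_k^N\|\le\alpha^{-7}\sum_{k=1}^Nd(\xi_k,\tilde\xi_k).
\]
By stationarity, the mean of the $k$-th term on the left is $\E\|y_0^{N-k}-\tilde y_0^{N-k}\|$, which tends to $\E\|y^{\ast}-\tilde y^{\ast}\|$ as $N-k\to\infty$.
Take expectations, divide by $N$ and let $N\to\infty$.
\end{proof}

\subsection{Survival and the Lyapunov exponent}

{\em From now on all environments are i.i.d., and $\delta=W(\nu,\tilde\nu)$.}
When two environments appear together, the pairs $(\xi_k,\tilde\xi_k)$ are i.i.d.\ with $\E\,d(\xi_k,\tilde\xi_k)=\delta$.

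Let $Y_k=F_k(Y_{k-1})$. This is a Markov chain on $\cD\cup\{0\}$.
We denote its transition operator by $P$ and write $\E_y$ when $Y_0=y$.
Reversing the order of $\xi_1,\dots,\xi_k$ shows that
\begin{equation}\label{rev}
\E_e(Y_k)_i=\Prob_i(Z_k\ne0),
\end{equation}
where $\Prob_i$ refers to one ancestor of type $i$.
It also shows that, for $Y_0=e$, the law of $Y_k$ converges to the law $\pi$ of $y^{\ast}$, and $\pi P=\pi$.
The event $\{y^{\ast}=0\}$ is shift invariant by \eqref{b1}, so $\pi$ is carried either by $\{0\}$ or by $\cD$.
By Lemma~\ref{le:basic}, $F(y)\le Ry\le(1+C\|y\|)F(y)$. Hence, for $j\le k$,
\begin{equation}\label{lin}
\exp\Bigl(-C\sum_{i=j}^{k-1}\|Y_i\|\Bigr)R_k\cdots R_{j+1}Y_j\le Y_k\le R_k\cdots R_{j+1}Y_j .
\end{equation}
We write $\Pi_k=R_k\cdots R_1$.
A {\em test function} is a Lipschitz function on $\cD\cup\{0\}$ that vanishes at $0$.

The entries of $s(\nu)$ are integrals of test functions against $\pi$. We now express $\gamma_+$ in the same way.
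By Lemma~\ref{le:birk}, the random map $\ell\mapsto\ell R_1/(\ell R_1e)$ on probability row vectors has a unique stationary law.
Let $\ell$ have this law and be independent of the environment. Define
\[
h(y)=\E\log(\ell y)\quad(y\in\cC),\qquad
\psi(y)=\E\log\Bigl(1+\frac{\ell Q_1(y)}{\ell F_1(y)}\Bigr)\quad(y\in\cD),\qquad\psi(0)=0,
\]
where $Q_1(y)=R_1y-F_1(y)$.
The function $h$ is increasing, and it satisfies $h(ty)=h(y)+\log t$, $h(e)=0$ and $\log\|y\|-C\le h(y)\le\log\|y\|$.

\begin{lemma}\label{le:psi}
The function $\psi$ is a test function with $\Lip(\psi)\le C$ and $\psi(y)\ge c\|y\|$. Moreover,
\begin{gather}
\E\,h(R_1y)=h(y)+\gamma,\qquad Ph=h+\gamma-\psi\ \text{ on }\cD,\qquad\pi(\psi)=\gamma_+,\label{psi1}\\
|h-\tilde h|\le C\delta,\qquad|\gamma-\tilde\gamma|\le C\delta,\qquad|\psi(y)-\tilde\psi(y)|\le C\delta\|y\|.\label{psi2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{b1}--\eqref{b3}, the quotient $\ell Q(y)/\ell F(y)$ lies between $c\|y\|$ and $C\|y\|$ and has bounded gradient. This proves the first assertion.

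Stationarity of $\ell$ gives $\E\,h(R_1y)=h(y)+\E\log(\ell R_1e)$.
Iterating shows that the last term is $\gamma$.
The second identity follows because $\psi(y)=\E[h(R_1y)-h(F_1(y))]$. It implies
\begin{equation}\label{sumpsi}
\sum_{j<k}\E_e\psi(Y_j)=k\gamma-\E_eh(Y_k)\ge k\gamma ,
\end{equation}
so $\pi(\psi)\ge\gamma$. If $\pi$ is carried by $\{0\}$, we get $\pi(\psi)=0=\gamma_+$.
Otherwise let $Y_0$ have law $\pi$.
The variables $(h(Y_k)-h(Y_0))/k$ are uniformly bounded, tend to $0$ in probability by stationarity, and have mean $\gamma-\pi(\psi)$.
Hence $\gamma=\pi(\psi)>0$.

Replacing $R_p$ by $R_{\tilde p}$ moves the image of a positive vector by at most $2d(p,\tilde p)/\alpha$ in Hilbert's distance.
Apply the two coupled sequences of matrices to the same row or column vector.
By Lemma~\ref{le:birk},
\begin{equation}\label{hilb}
\text{the mean Hilbert distance between the two images is always at most }\frac{2\delta}{\alpha(1-\vartheta)}.
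\end{equation}
Thus $\ell$ and $\tilde\ell$ can be coupled with $\E\sum_i|\ell_i-\tilde\ell_i|\le C\delta$.
Take this pair independent of $(\xi_1,\tilde\xi_1)$.
Then \eqref{psi2} follows from \eqref{b1}, \eqref{b2} and \eqref{b4}.
\end{proof}

Put $r=\rho(\E R_1)-1$, and let $v$ be the left Perron vector of $\E R_1$ with $ve=1$.
The function $V(y)=vy$ satisfies $\alpha^2\|y\|\le V(y)\le\|y\|$ on $\cC$, and
\begin{equation}\label{drift}
PV(y)=(1+r)V(y)-v\,\E Q_1(y).
\end{equation}
Integrating \eqref{drift} against $\pi$ and using \eqref{b2} and Lemma~\ref{le:psi}, we find for $\gamma>0$ that
\begin{equation}\label{moments}
c\gamma\le\pi(\|y\|)\le C\gamma,\qquad cr\gamma\le\pi(\|y\|^2)\le Cr\gamma .
\end{equation}

The next lemma is the finite-time counterpart of the identity $\pi(\psi)=\gamma_+$.

\begin{lemma}\label{le:max}
Let $\nu$ be critical. Then the limit $\sigma^2$ exists, and either $\sigma=r=0$, or $\sigma>0$ and $r>0$.
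If $k\to\infty$, $\delta\to0$ and $\tilde\gamma\sqrt k\to x\in\mathbb{R}$, then for every $t>0$
\[
\frac1{\sqrt k}\sum_{j<tk}\E_e\tilde\psi(\widetilde Y_j)\ \longrightarrow\ G(t):=\int_0^t\E\bigl(x+\sigma\cN/\sqrt\theta\bigr)_+\,d\theta .
\]
\end{lemma}

\begin{proof}
Extend $(\xi_k)$ to all integers $k$, and let $\hat u\in\cC$ be the limit of the normalized vectors $R_0R_{-1}\cdots R_{-j}e$ as $j\to\infty$.
By \eqref{psi1}, $M_k=h(\Pi_k\hat u)-h(\hat u)$ is a martingale. Its increments are bounded, stationary and ergodic.
For $A\ge0$ and $y\in\cC$ we have $\|Ay\|\ge\alpha^2\|A\|\|y\|$, so
\begin{equation}\label{prod}
\log\|R_k\cdots R_{j+1}\|=M_k-M_j+O(1).
\end{equation}
Hence $\sigma^2=\E M_1^2$.
Also $(1+r)^k=\E\,v\Pi_ke$ is comparable to $\E\|\Pi_k\|$.
The latter stays between two positive constants if $\sigma=0$, and tends to infinity by Lemma~\ref{le:donsker} if $\sigma>0$.
This proves the first assertion.

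Let $\widetilde S_k=\tilde h(\widetilde\Pi_k\hat u)-\tilde h(\hat u)$.
Then $\widetilde S_k-k\tilde\gamma-M_k$ is a martingale with bounded increments.
By \eqref{psi2} and \eqref{hilb}, these increments have mean absolute value, and hence mean square, at most $C\delta$.
Doob's inequality gives
\begin{equation}\label{doob}
\E\max_{j\le k}|\widetilde S_j-j\tilde\gamma-M_j|\le C\sqrt{\delta k}.
\end{equation}

Start $\widetilde Y$ at $e$ and let $k\ge2$.
The upper bound in \eqref{lin} gives $\|\widetilde Y_k\|\le\|\widetilde R_k\cdots\widetilde R_{j+1}\|$ for every $0\le j\le k$.
If $j\le k$ is the last index with $\|\widetilde Y_j\|\ge1/k$, then the sum in \eqref{lin} is at most $2$, and so $\|\widetilde Y_k\|\ge(c/k)\|\widetilde R_k\cdots\widetilde R_{j+1}\|$.
By the analogue of \eqref{prod} for $\widetilde S$,
\[
-\tilde h(\widetilde Y_k)=\max_{j\le k}\widetilde S_j-\widetilde S_k+O(\log k).
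\]
Since $\E\widetilde S_k=k\tilde\gamma$, we obtain from \eqref{sumpsi} and \eqref{doob}
\[
\sum_{j<k}\E_e\tilde\psi(\widetilde Y_j)=\E\max_{j\le k}(M_j+j\tilde\gamma)+O(\sqrt{\delta k}+\log k).
\]
Use this with $\lceil tk\rceil$ in place of $k$.
By Lemma~\ref{le:donsker}, with uniform integrability supplied by Doob's inequality, the required limit is $\E\max_{\theta\le t}(\sigma X_\theta+x\theta)$.
This equals $G(t)$: apply the Kac--Spitzer identity $\E\max_{0\le j\le k}S_j=\sum_{j=1}^k\E(S_j)_+/j$ for random walks \cite{spitzer} on a time grid, and let the mesh tend to $0$.
\end{proof}

\subsection{An expansion at criticality}

By Lemma~\ref{le:psi}, the quantity to be controlled is the ratio $\tilde\pi(\varphi)/\tilde\pi(\tilde\psi)$.
Both integrals are $O(\delta)$ when $\nu$ is critical, so a Lipschitz bound says nothing about it.
We proceed in two steps.
\begin{description}
\item[Step 1.] If $r>0$, compare the ratio with a ratio of discounted sums for the {\em unperturbed} chain, with discount rate of order $\delta$.
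\item[Step 2.] If $r=0$, linearize the chain at $0$.
\end{description}

In Lemmas~\ref{le:res}--\ref{le:holder} we fix $r_0>0$ and assume that
\begin{equation}\label{standing}
\gamma(\nu)\ge0,\qquad r(\nu)\ge r_0 .
\end{equation}
Constants may now depend on $r_0$.
We let $0<\lambda\le\lambda_0$, where $\lambda_0$ is a sufficiently small constant, and put
\[
\beta=1-\lambda,\qquad U\varphi=\sum_{k\ge0}\beta^kP^k\varphi,\qquad J_\lambda(\varphi)=\frac{U\varphi(e)}{U\psi(e)}.
\]
Since $|\varphi|\le C\Lip(\varphi)\psi$, we have $|J_\lambda(\varphi)|\le C\Lip(\varphi)$.
Finally, let
\[
a_0=\min\{1,\alpha^3r_0\},\qquad T=\inf\{k\ge0:\|Y_k\|\ge a_0\},\qquad H(y)=\E_y\beta^T ,
\]
with $\beta^\infty=0$.

\begin{lemma}\label{le:res}
For every test function $\varphi$ with $\Lip(\varphi)\le1$ and every law $\tilde\nu$, we have on $\cD$
\[
|U\varphi-U\varphi(e)H|\le CH,\qquad |(\widetilde P-P)U\varphi|\le C\delta H .
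\]
\end{lemma}

\begin{proof}
If $\|y\|<a_0$, then \eqref{drift} and \eqref{b2} give $PV(y)\ge(1+r_0/2)V(y)$.
For small $\lambda_0$ it follows that $\beta PV(y)\ge(1+r_0/4)V(y)$. Therefore, for all $y\in\cD$ and all $N$,
\[
\frac{r_0}4\,\E_y\sum_{k<T\wedge N}\beta^kV(Y_k)\le\E_y\beta^{T\wedge N}V(Y_{T\wedge N})\le\E_y\beta^{T\wedge N}.
\]
Letting $N\to\infty$, we get
\begin{equation}\label{before}
\E_y\sum_{k<T}\beta^k\|Y_k\|\le CH(y).
\end{equation}
Next, run two copies $Y',Y''$ of the chain in the same environment.
By \eqref{key}, $\tau(Y_k',Y_k'')$ does not increase, and
\begin{equation}\label{l1}
\sum_{k\ge0}\|Y'_k-Y''_k\|\le\alpha^{-6}\tau(Y'_0,Y''_0).
\end{equation}
In particular $|U\varphi(y)-U\varphi(e)|\le C$ whenever $y\in\cD$ and $\|y\|\ge a_0$.
The first assertion now follows from \eqref{before} and the strong Markov property,
\[
U\varphi(y)=\E_y\sum_{k<T}\beta^k\varphi(Y_k)+\E_y\bigl[\beta^TU\varphi(Y_T);\,T<\infty\bigr].
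\]

For the second assertion, fix $p,\tilde p\in\cP$ and put $d=d(p,\tilde p)$.
Run three copies $Y,Y',Y''$ of the unperturbed chain in the same environment, from $y$, $F_p(y)$ and $F_{\tilde p}(y)$.
At all times $\tau(Y_k',Y_k'')\le d/\alpha$, and both $\tau(Y_k,Y_k')$ and $\tau(Y_k,Y_k'')$ are at most $C$.
Thus $\|Y_k'-Y_k''\|\le Cd\|Y_k\|$ by \eqref{key2}.
Use this before the hitting time $T$ of $Y$, and use \eqref{l1} from then on:
\[
\sum_{k\ge0}\beta^k\|Y_k'-Y_k''\|\le Cd\Bigl(\sum_{k<T}\beta^k\|Y_k\|+\beta^T\Bigr).
\]
By \eqref{before}, $|U\varphi(F_p(y))-U\varphi(F_{\tilde p}(y))|\le CdH(y)$.
It remains to average over the coupling of $\nu$ and $\tilde\nu$.
\end{proof}

\begin{lemma}\label{le:low}
$U\psi(e)\ge c/\sqrt\lambda$.
\end{lemma}

\begin{proof}
For $y\in\cD$ let $\Delta=h(\Pi_my)-h(y)$.
Since $\E V(\Pi_my)=(1+r)^mV(y)$, we can fix $m\le C$ so that $\E\exp(\Delta)\ge2$ for all $y$.
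As $|\Delta|\le C$, this forces $\E\Delta^2\ge c$. Also $\E\Delta=m\gamma\ge0$.
The inequality $\exp(t)\ge1+t+t^2/4$ for $|t|\le1$ then gives $\E\exp(\theta\Delta)\ge1+c\theta^2$ for small $\theta>0$.

Let $w=\exp(\theta h)$, so that $0<w\le1$ on $\cD$ and $w(e)=1$.
If $Y_0=y$, then $h(Y_m)\ge h(y)+\Delta-C\|y\|$ by \eqref{lin} and \eqref{b1}. Hence
\[
P^mw(y)\ge(1+c\theta^2)\exp(-C\theta\|y\|)\,w(y).
\]
Take $\theta=C_1\sqrt\lambda$, with a constant $C_1$ so large that $\beta^m(1+c\theta^2)\ge1$ for small $\lambda$.
Then $w-\beta^mP^mw\le C\theta\psi$.
Apply $\beta^{mk}P^{mk}$, evaluate at $e$ and sum over $k\ge0$. This gives $1\le C\theta\,U\psi(e)$.
\end{proof}

Together, the two lemmas show that all nearly invariant measures of all nearby chains give almost the same ratios.

\begin{lemma}\label{le:ratio}
Let $\delta\le\lambda\le\lambda_0$, let $\mu$ be a finite positive measure on $\cD$, and let $\eta$ be the total variation norm of $\mu-\mu\widetilde P$.
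For every test function $\varphi$ with $\Lip(\varphi)\le1$,
\[
|\mu(\varphi)-J_\lambda(\varphi)\mu(\tilde\psi)|\le C\sqrt\lambda\,\mu(\tilde\psi)+C\eta/\lambda .
\]
\end{lemma}

\begin{proof}
Any test function $f$ satisfies $f=Uf-\beta PUf$, that is,
\[
f=\lambda Uf+\beta(\widetilde P-P)Uf+\beta(I-\widetilde P)Uf .
\]
If $\Lip(f)\le C$, then $|Uf|\le C/\lambda$, and Lemma~\ref{le:res} gives
\begin{equation}\label{master}
\mu(f)=\lambda\mu(H)\bigl(Uf(e)+O(1)\bigr)+O(\eta/\lambda).
\end{equation}
With $f=\psi$, Lemma~\ref{le:low} shows that $\lambda\mu(H)\le C\sqrt\lambda\,(\mu(\psi)+\eta/\lambda)$ for small $\lambda_0$.
With $f=\varphi-J_\lambda(\varphi)\psi$ we have $Uf(e)=0$, so
\[
|\mu(\varphi)-J_\lambda(\varphi)\mu(\psi)|\le C\lambda\mu(H)+C\eta/\lambda\le C\sqrt\lambda\,\mu(\psi)+C\eta/\lambda .
\]
Finally, $|\psi-\tilde\psi|\le C\lambda\tilde\psi$ by Lemma~\ref{le:psi}.
\end{proof}

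For a supercritical law $\nu$, define the linear functional
\[
K_\nu(\varphi)=\pi(\varphi)/\gamma .
\]
By \eqref{moments}, $|K_\nu(\varphi)|\le C\Lip(\varphi)$. The following lemma completes Step~1.

\begin{lemma}\label{le:holder}
Let $\nu$ satisfy \eqref{standing} and let $\varphi$ be a test function.
If $\nu$ is critical, then the limit $K_\nu(\varphi):=\lim_{\lambda\to0}J_\lambda(\varphi)$ exists.
In both the critical and the supercritical case, every supercritical $\tilde\nu$ satisfies
\[
|K_{\tilde\nu}(\varphi)-K_\nu(\varphi)|\le C\Lip(\varphi)\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Assume $\Lip(\varphi)\le1$. Lemma~\ref{le:ratio} with $\mu=\tilde\pi$ and $\eta=0$ gives
\begin{equation}\label{KJ}
|K_{\tilde\nu}(\varphi)-J_\lambda(\varphi)|\le C\sqrt\lambda\qquad(\delta\le\lambda\le\lambda_0).
\end{equation}
We claim that $|K_\nu(\varphi)-J_\lambda(\varphi)|\le C\sqrt\lambda$.
If $\nu$ is supercritical, take $\tilde\nu=\nu$ in \eqref{KJ}.

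If $\nu$ is critical, modify every offspring law by replacing the offspring vector $z$ by $2z$ with probability $\varepsilon\le1/7$.
The resulting law $\nu^\varepsilon$ has exponent $\log(1+\varepsilon)>0$ and is at distance $O(\varepsilon)$ from $\nu$.
It satisfies P1--P3 with $\alpha/2$, and $\varphi$ extends to the corresponding larger domain with the same Lipschitz constant.
So \eqref{KJ} applies to $\nu^\varepsilon$.
Taking $\varepsilon$ small, we get $|J_\lambda(\varphi)-J_{\lambda'}(\varphi)|\le C\sqrt\lambda$ for $\lambda'\le\lambda$.
Hence the limit exists and the claim holds.

For $0<\delta\le\lambda_0$, combine the claim with \eqref{KJ} at $\lambda=\delta$.
For $\delta>\lambda_0$, use the boundedness of the two functionals.
\end{proof}

We turn to Step~2. Here constants may depend on $\nu$.

\begin{lemma}\label{le:deg}
Let $\nu$ be critical with $r=0$, and let $u$ be the right Perron vector of $\E R_1$ with $vu=1$.
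There is a number $A>0$ such that $s(\tilde\nu)=\tilde\gamma\,(u/A+O(\delta))$ for all supercritical $\tilde\nu$.
If $\nu$ is a point mass, then $A=vQ^0(u)$.
\end{lemma}

\begin{proof}
Let $g$ be Lipschitz on $\cC$ and homogeneous of degree one, and put $P_0g(y)=\E g(R_1y)$.
Since $r=0$, we have $P_0V=V$ and $\E\|\Pi_k\|\le C$. Hence $\Lip(P_0^kg)\le C\Lip(g)$.

Assume $\Lip(g)\le C$. Let $\ell_k$ be the first row of $\Pi_k$, normalized to have sum $1$.
By Lemma~\ref{le:birk}, $\Pi_k=(\Pi_ke)\ell_k+E_k$ with $\|E_k\|\le C\vartheta^k\|\Pi_k\|$.
As $\ell_ky\ge\alpha^2\|y\|$ on $\cC$, the function
\[
g(\Pi_ky)-g(\Pi_ke)\,\ell_ky=(\ell_ky)\Bigl[g\Bigl(\Pi_ke+\frac{E_ky}{\ell_ky}\Bigr)-g(\Pi_ke)\Bigr]
\]
has Lipschitz constant at most $C\|E_k\|$.
So $P_0^kg$ is the sum of a linear function of norm at most $C$ and a function with Lipschitz constant at most $C\vartheta^k$.
On linear functions $P_0^j$ acts through $(\E R_1)^j$, which tends to $uv$ exponentially fast.
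Applying $P_0^j$ with $j\ge k$, we see that there is a number $A(g)$ for which $\Lip(P_0^kg-A(g)V)$ decays exponentially.
Thus $\chi=\sum_{k\ge0}(P_0^kg-A(g)V)$ is Lipschitz and homogeneous, and
\[
\chi-P_0\chi=g-A(g)V .
\]

By Lemma~\ref{le:basic}, $|\widetilde P\chi(y)-P_0\chi(y)|\le C(\delta\|y\|+\|y\|^2)$.
Moreover $\E\widetilde R_1\le(1+\delta/\alpha)\E R_1$, so $\tilde r\le\delta/\alpha$.
Since $\tilde\pi(\chi)=\tilde\pi(\widetilde P\chi)$, \eqref{moments} yields
\begin{equation}\label{deg1}
\tilde\pi(g)=A(g)\tilde\pi(V)+O(\delta\tilde\gamma).
\end{equation}
For $g(y)=y_i$ we have $A(g)=u_i$.
Now take $g=\psi^0$, where $\psi^0(y)=\E[\ell Q_1^0(y)/\ell R_1y]$, and put $A=A(\psi^0)$.
Then $A>0$, because $\psi^0\ge cV$.
By Lemma~\ref{le:basic} and \eqref{psi2}, $|\tilde\psi(y)-\psi^0(y)|\le C(\delta\|y\|+\|y\|^2)$.
Hence $\tilde\gamma=\tilde\pi(\tilde\psi)=A\tilde\pi(V)+O(\delta\tilde\gamma)$.
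Eliminating $\tilde\pi(V)$ from \eqref{deg1} proves the expansion.
If $\nu$ is a point mass, then $\ell=v$ and $A(g)=g(u)$, so $A=vQ^0(u)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider i.i.d.\ environments in $\cP$, and let $\nu$ be a critical law with asymptotic variance $\sigma^2$.
There are a vector $K>0$ and a constant $C_\nu$ such that the following hold for all laws $\tilde\nu$ on $\cP$, with $\delta=W(\nu,\tilde\nu)$ and $\tilde\gamma=\gamma(\tilde\nu)$.
\begin{enumerate}
\item[(a)] If $\sigma>0$, then $\|s(\tilde\nu)-\tilde\gamma_+K\|\le C_\nu\,\tilde\gamma_+\sqrt\delta$.
\item[(b)] If $\sigma=0$, then $\|s(\tilde\nu)-\tilde\gamma_+K\|\le C_\nu\,\tilde\gamma_+\delta$.
\item[(c)] If $\sigma>0$, and if $\delta\to0$ and $k\to\infty$ in such a way that $\tilde\gamma\sqrt k$ is bounded below, then for each $i$
\[
\Prob_i(\widetilde Z_k\ne0)\sim K_i\;\E\Bigl(\tilde\gamma+\frac{\sigma\cN}{\sqrt k}\Bigr)_+ .
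\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $\tilde\gamma\le0$, then $s(\tilde\nu)=0$ by Lemma~\ref{le:psi}, and (a) and (b) are trivial.
If $\sigma=0$, then $r=0$ by Lemma~\ref{le:max}, and (b) is Lemma~\ref{le:deg}.

Let $\sigma>0$, so that $r>0$. Put $\varphi(y)=y_i$ and $K_i=K_\nu(\varphi)$.
This number is positive because $\varphi\ge c\psi$, and (a) is Lemma~\ref{le:holder}.

For (c), we may pass to subsequences and assume that $\tilde\gamma\sqrt k\to x\in(-\infty,\infty]$.
Write $s_j=\Prob_i(\widetilde Z_j\ne0)$, and first let $x$ be finite.
Let $\mu$ be the sum of the laws of $\widetilde Y_j$ over $j<tk$, with $\widetilde Y_0=e$.
Then $\eta\le2$ in Lemma~\ref{le:ratio}, and $\mu(\tilde\psi)/\sqrt k\to G(t)$ by Lemma~\ref{le:max}.
By \eqref{rev}, for each fixed $\lambda\le\lambda_0$,
\[
\limsup\Bigl|\frac1{\sqrt k}\sum_{j<tk}s_j-J_\lambda(\varphi)G(t)\Bigr|\le C\sqrt\lambda\,G(t).
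\]
Letting $\lambda\to0$, we get $k^{-1/2}\sum_{j<tk}s_j\to K_iG(t)$ for all $t>0$.
Since $s_j$ is nonincreasing, every limit point of $\sqrt k\,s_k$ lies between the right and left difference quotients of $K_iG$ at $t=1$.
Hence $\sqrt k\,s_k\to K_iG'(1)=K_i\,\E(x+\sigma\cN)_+>0$.

If $x=\infty$, we must show that $s_k/\tilde\gamma\to K_i$.
The lower bound follows from (a).
For the upper bound, fix $x'>0$ and let $k'=\lfloor(x'/\tilde\gamma)^2\rfloor$.
Then $k'\to\infty$ by \eqref{psi2}, and eventually $k'\le k$.
By the finite case, $\limsup s_k/\tilde\gamma\le\lim s_{k'}/\tilde\gamma=K_i\,\E(1+\sigma\cN/x')_+$. Let $x'\to\infty$.
\end{proof}

\begin{remark}{\rm~
\begin{enumerate}
\item
Let $\sigma>0$. Taking $\tilde\nu=\nu$ in (c) recovers, under P1--P3, the $k^{-1/2}$ law of \cite{kozlov,gk,lpp,vd}, and gives
\[
K_i=\frac{\sqrt{2\pi}}{\sigma}\lim_{k\to\infty}\sqrt k\,\Prob_i(Z_k\ne0).
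\]
So the constant in that law also measures the sensitivity of the extinction probability.
To first order, a perturbation acts only through its effect on the Lyapunov exponent.

\item
Let $\nu$ be the point mass at a critical MBT \eqref{qve} in $\cP$. Then (b) reads
\[
s(\tilde\nu)=\tilde\gamma_+\Bigl(\frac{u}{vB(u\otimes u)}+O(\delta)\Bigr)
\]
for i.i.d.\ perturbations \eqref{rqve} in $\cP$.
This is the regime of vanishing noise studied for one type in \cite{bk}.
The error is relative, so the formula remains accurate when the noise almost cancels the growth of the mean.

\item
The mean in Theorem~\ref{th:lip} cannot be replaced by the root mean square.
Let $\nu$ be critical with $\sigma>0$.
The law $\nu^\varepsilon$ in the proof of Lemma~\ref{le:holder} changes every offspring law by $O(\varepsilon)$.
Yet $(\E\|x^{\ast}-\tilde x^{\ast}\|^2)^{1/2}\ge c\sqrt{r\varepsilon}$ by \eqref{moments}.
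\end{enumerate}
}\end{remark}

\section{Sharpness of the expansion}\label{sec:sharp}

We now show that the remainder in Theorem~\ref{th:main}(a) is attained.
The example has a critical law under which the logarithm of the offspring mean lies on a lattice, and the perturbation shifts it off that lattice.
The proof uses a Mellin transform identity of the kind found in implicit renewal theory \cite{goldie}.
The role of the complex roots of $\E m^z=1$ in a related random recursion was pointed out by Derrida and Hilhorst \cite{dh}.

\begin{example}\label{ex}{\rm
Let $n=1$, fix $b\ge6$ and put $L=2\exp(b)$.
For $t,\varepsilon,q\in[0,1/2]$, let the offspring law be given by
\[
F(y)=\frac{my}{1+(L-q+qm)y},\qquad
m=\begin{cases}\exp(t+b)&\text{with probability }(1+\varepsilon)/2,\\ \exp(t-b)&\text{with probability }(1-\varepsilon)/2.\end{cases}
\]
Since $m\le L$, these are linear fractional laws.
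Each is the law at time $1$ of a linear birth and death process, which is an MBT with one phase.
They all satisfy P1--P3 with some $\alpha$ depending only on $b$.
The law of the environment is Lipschitz in $(t,\varepsilon)$ for the distance $W$.
We have $\gamma=t+b\varepsilon$ and $r\ge\cosh b-1$.
The point $t=\varepsilon=0$ is critical, with $\sigma=b$.
Denote the survival probability by $s_q(t,\varepsilon)$.
}\end{example}

In this section constants may depend on $b$.
Let $\pi_{t,\varepsilon}$ and $K_{t,\varepsilon}$ be the measure $\pi$ and the functional $K_\nu$ for $q=0$, extended to complex functions by linearity.
We have $1/F(y)-q=(1/y-q+L)/m$. So for $\gamma>0$,
\begin{equation}\label{perp}
\frac1{y^{\ast}}=q+L\sum_{k\ge1}\exp(-S_k),\qquad S_k=\log m_1+\dots+\log m_k .
\end{equation}
Consequently
\begin{equation}\label{sq}
s_q(t,\varepsilon)=(t+b\varepsilon)K_{t,\varepsilon}(\varphi_q),\qquad\varphi_q(y)=\frac{y}{1+qy}.
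\end{equation}
For $\re z\ge0$, the invariance of $\pi_{t,\varepsilon}$ gives
\begin{equation}\label{mellin}
\pi_{t,\varepsilon}(y^z)=\Lambda_{t,\varepsilon}(z)\,\pi_{t,\varepsilon}\Bigl(\Bigl(\frac y{1+Ly}\Bigr)^z\Bigr),
\end{equation}
where $\Lambda_{t,\varepsilon}(z)=\E m^z=\exp(tz)(\cosh bz+\varepsilon\sinh bz)$.
Put $\omega=2\pi/b$, so that $\Lambda_{0,\varepsilon}(\ii\omega)=1$.
We first show that, for $t=0$, the law of $\log y^{\ast}$ stays away from the uniform law modulo $b$.

\begin{lemma}\label{le:phase}
For $0<\varepsilon\le1/2$, we have $|\pi_{0,\varepsilon}(y^{\ii\omega})|\ge0.3$.
\end{lemma}

\begin{proof}
The process $N_k=S_k/b$, with $N_0=0$, is a simple random walk with positive drift. Let
\[
\Xi=\sum_{k\ge0}\exp\bigl(-b(N_k-\min_{j\ge0}N_j)\bigr)\ge1 .
\]
The minimum is an integer, so \eqref{perp} and \eqref{mellin} give $|\pi_{0,\varepsilon}(y^{\ii\omega})|=|\E\,\Xi^{-\ii\omega}|$.

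The variables $I_k=N_k-\min_{j\le k}N_j$ and $I_k'=N_k-\min_{j\ge k}N_j$ are independent, and $N_k-\min_jN_j\ge(I_k+I_k')/2$.
Put $\varrho=(1-\varepsilon)/(1+\varepsilon)$. Then $\Prob(I_k'=j)=(1-\varrho)\varrho^j\le1-\varrho$.
From any state, the Markov chain $(I_k)$ steps up and never returns with probability at least $(1-\varrho)/2$.
Hence $\sum_k\Prob(I_k=j)\le2/(1-\varrho)$ for each $j$. It follows that
\[
\E\,\Xi\le\frac{2}{(1-\exp(-b/2))^2}<2.22 .
\]
We have $\omega^2<1.1$, and $(\log\Xi)^2\le\Xi-1$ because $\Xi\ge1$. Therefore
\[
\E\cos(\omega\log\Xi)\ge1-\tfrac12\omega^2(\E\,\Xi-1)>0.3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:notzero}
Fix $\kappa\in\{0,1\}$. For small $t>0$ put $\varepsilon=\kappa\sqrt t$ and $D_t=t^{-1/2}(K_{t,\varepsilon}-K_{0,\varepsilon})$.
There are only finitely many $q\in[0,1/2]$ for which $D_t(\varphi_q)\to0$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
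Suppose there are infinitely many.
By Lemma~\ref{le:holder}, $|D_t(\varphi)|\le C\Lip(\varphi)$.
So the functions $q\mapsto D_t(\varphi_q)=\sum_{k\ge0}(-q)^kD_t(y^{k+1})$ are holomorphic and locally uniformly bounded in $|q|<1$.
By Vitali's theorem they tend to $0$ locally uniformly, and thus $D_t(y^k)\to0$ for every $k\ge1$.
Polynomials are dense in $C^1[0,1]$, so
\begin{equation}\label{allzero}
D_t(f_t)\to0\quad\text{whenever $f_t(0)=0$ and $f_t$ converges in $C^1[0,1]$.}
\end{equation}
We construct functions that violate \eqref{allzero}.

Put $g_z(y)=y^z-(y/(1+Ly))^z$ and $\Theta_{t,\varepsilon}=1-1/\Lambda_{t,\varepsilon}$.
For the moment let $t,\varepsilon\ge0$ be small and unrelated, and let $z$ range over a small fixed disc centered at $\ii\omega$.
Then $\Lambda_{t,\varepsilon}(z)$ is close to $1$ and $\Lambda_{t,\varepsilon}(z+1)$ is close to $\cosh b$, so we may define
\[
f_{t,\varepsilon,z}(y)=g_z(y)-zLy^{z+1}+\frac{zL\,g_{z+1}(y)}{\Theta_{t,\varepsilon}(z+1)},\qquad
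\Phi_{t,\varepsilon}(z)=K_{t,\varepsilon}(f_{t,\varepsilon,z}).
\]
Both $g_z(y)-zLy^{z+1}$ and $g_{z+1}(y)$ are $y^{z+2}$ times a function analytic in $z$ and in $y\in[0,1]$.
Hence $f_{t,\varepsilon,z}$ vanishes at $0$ and, as an element of $C^1[0,1]$, is holomorphic in $z$ and Lipschitz in $(t,\varepsilon)$.
So $\Phi_{t,\varepsilon}$ is holomorphic.
By Lemma~\ref{le:holder}, it tends to $\Phi_{0,0}$ uniformly on the disc as $(t,\varepsilon)\to(0,0)$.

Identity \eqref{mellin} says that $\pi_{t,\varepsilon}(g_z)=\Theta_{t,\varepsilon}(z)\pi_{t,\varepsilon}(y^z)$.
Using it at $z$ and at $z+1$, we get
\begin{equation}\label{Phi}
\Phi_{t,\varepsilon}(z)=\frac{\Theta_{t,\varepsilon}(z)\,\pi_{t,\varepsilon}(y^z)}{t+b\varepsilon}\qquad(\re z\ge0,\ t+b\varepsilon>0).
\end{equation}
Now $\Theta_{0,\varepsilon}(\ii\omega)=0$ and $\Theta_{0,\varepsilon}'(\ii\omega)=b\varepsilon$.
Letting $z\to\ii\omega$ from the right in \eqref{Phi}, we find for $\varepsilon>0$ that $\Phi_{0,\varepsilon}(\ii\omega)=0$ and $\Phi'_{0,\varepsilon}(\ii\omega)=\pi_{0,\varepsilon}(y^{\ii\omega})$.
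By Lemma~\ref{le:phase},
\[
\Phi_{0,0}(\ii\omega)=0,\qquad|\Phi'_{0,0}(\ii\omega)|\ge0.3 .
\]

Return to $\varepsilon=\kappa\sqrt t$. Locally uniformly in $\zeta\in\mathbb{C}$,
\[
t^{-1}\bigl(\Lambda_{t,\varepsilon}(\ii\omega+\zeta\sqrt t)-1\bigr)\to\ii\omega+\kappa b\zeta+\tfrac12b^2\zeta^2 .
\]
The limit vanishes at $\zeta_0=(\sqrt{\kappa^2-2\ii\omega}-\kappa)/b$, where the square root is the principal one, and $\re\zeta_0>0$.
By Hurwitz's theorem there are points $z_t=\ii\omega+(\zeta_0+o(1))\sqrt t$ with $\Lambda_{t,\varepsilon}(z_t)=1$.
For small $t$ they have positive real part, so $\Phi_{t,\varepsilon}(z_t)=0$ by \eqref{Phi}.
On the other hand, $t^{-1/2}\Phi_{0,\varepsilon}(z_t)\to\zeta_0\Phi'_{0,0}(\ii\omega)$. Therefore
\[
D_t(f_{t,\varepsilon,z_t})=\frac{\Phi_{t,\varepsilon}(z_t)-\Phi_{0,\varepsilon}(z_t)+O(t)}{\sqrt t}\to-\zeta_0\Phi'_{0,0}(\ii\omega)\ne0 .
\]
Since $f_{t,\varepsilon,z_t}\to f_{0,0,\ii\omega}$ in $C^1[0,1]$, this contradicts \eqref{allzero}.
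\end{proof}

\begin{theorem}\label{th:sharp}
In Example~\ref{ex}, fix $b\ge6$ and put $K=K_{0,0}(\varphi_q)$.
For all but finitely many $q\in[0,1/2]$, the following hold.
\begin{enumerate}
\item[(a)] $\displaystyle 0<\limsup_{t\downarrow0}\,t^{-3/2}\,|s_q(t,0)-Kt|<\infty$.
\item[(b)] No continuously differentiable function on a neighborhood of $(0,0)$ agrees with $s_q$ for all small $t,\varepsilon\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Exclude the finitely many $q$ given by Lemma~\ref{le:notzero} for $\kappa=0$ and $\kappa=1$.
For $\kappa=0$, \eqref{sq} gives $s_q(t,0)-Kt=t^{3/2}D_t(\varphi_q)$.
Since $D_t(\varphi_q)$ is bounded and does not tend to $0$, (a) follows.

By (a), a function as in (b) would have $t$-derivative $K$ at the origin.
By the mean value theorem, $(s_q(t,\sqrt t)-s_q(0,\sqrt t))/t$ would then tend to $K$.
But by \eqref{sq} this quotient equals $K_{t,\sqrt t}(\varphi_q)+bD_t(\varphi_q)$, with $\kappa=1$.
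The first term tends to $K$, and the second does not tend to $0$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
Under P1--P3, the good conditioning near criticality observed in \cite{gcqx} persists, in the mean, in every stationary environment.
In i.i.d.\ environments, the survival probability near any critical law is to first order a fixed positive vector times the positive part of the Lyapunov exponent.
When the asymptotic variance is positive, the same vector governs finite-time survival in the critical window.
The relative error of the expansion is at most of the order of the square root of the perturbation, and this order is attained.
We have not treated offspring laws without the uniform bounds P1--P3, nor the expansion for dependent environments.

\begin{thebibliography}{99}\small

\bibitem{ak} K.~B. Athreya and S.~Karlin, On branching processes with random environments I: Extinction probabilities, {\em Ann. Math. Statist.} 42 (1971).

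\bibitem{bkt} N.~G. Bean, N.~Kontoleon and P.~G. Taylor, Markovian trees: properties and algorithms, {\em Ann. Oper. Res.} 160 (2008).

\bibitem{bill} P.~Billingsley, {\em Convergence of Probability Measures}, 2nd ed., Wiley, 1999.

\bibitem{birkhoff} G.~Birkhoff, Extensions of Jentzsch's theorem, {\em Trans. Amer. Math. Soc.} 85 (1957).

\bibitem{bk} F.~Boenkost and G.~Kersting, Haldane's asymptotics for supercritical branching processes in an iid random environment, arXiv preprint.

\bibitem{bh} C.~B\"oinghoff and M.~Hutzenthaler, Branching diffusions in random environment, {\em Markov Process. Related Fields} 18 (2012).

\bibitem{dh} B.~Derrida and H.~J. Hilhorst, Singular behaviour of certain infinite products of random $2\times2$ matrices, {\em J. Phys. A} 16 (1983).

\bibitem{gk} J.~Geiger and G.~Kersting, The survival probability of a critical branching process in a random environment, {\em Theory Probab. Appl.} 45 (2001).

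\bibitem{goldie} C.~M. Goldie, Implicit renewal theory and tails of solutions of random equations, {\em Ann. Appl. Probab.} 1 (1991).

\bibitem{gcqx} P.-C. Guo, Y.-F. Cai, J.~Qian and S.-F. Xu, Perturbation analysis of the extinction probability of a Markovian binary tree, arXiv:1406.7462.

\bibitem{haldane} J.~B.~S. Haldane, A mathematical theory of natural and artificial selection, Part V: Selection and mutation, {\em Proc. Cambridge Philos. Soc.} 23 (1927).

\bibitem{hln} S.~Hautphenne, G.~Latouche and G.~T. Nguyen, Markovian trees subject to catastrophes: would they survive forever?, in {\em Matrix-Analytic Methods in Stochastic Models}, Springer, 2013.

\bibitem{hoppe} F.~M. Hoppe, The survival probability of a mutant in a multidimensional population, {\em J. Math. Biol.} 30 (1992).

\bibitem{kharlamov} V.~V. Kharlamov, Asymptotic behaviour of the survival probability of almost critical branching processes in a random environment, {\em Sb. Math.} 215 (2024).

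\bibitem{kozlov} M.~V. Kozlov, On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment, {\em Theory Probab. Appl.} 21 (1976).

\bibitem{lpp} E.~Le Page, M.~Peign\'e and C.~Pham, The survival probability of a critical multi-type branching process in i.i.d.\ random environment, {\em Ann. Probab.} 46 (2018).

\bibitem{mp} B.~Meini and F.~Poloni, A Perron iteration for the solution of a quadratic vector equation arising in Markovian binary trees, arXiv:1006.0577.

\bibitem{morand} T.~Morand, Numerical bounds on the regularity of an invariant function: Probability of extinction of Galton--Watson processes in dynamical environments, arXiv:2511.10114.

\bibitem{spitzer} F.~Spitzer, A combinatorial lemma and its application to probability theory, {\em Trans. Amer. Math. Soc.} 82 (1956).

\bibitem{tanny} D.~Tanny, On multitype branching processes in a random environment, {\em Adv. Appl. Probab.} 13 (1981).

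\bibitem{thompson} A.~C. Thompson, On certain contraction mappings in a partially ordered vector space, {\em Proc. Amer. Math. Soc.} 14 (1963).

\bibitem{vd} V.~A. Vatutin and E.~E. Dyakonova, Multitype branching processes in random environment: survival probability for the critical case, {\em Theory Probab. Appl.} 62 (2018).

\end{thebibliography}

\end{document}
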